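# Gate Screening: Efficient and Sample-Optimal Learning of Shallow-Circuit States, Unitary or Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a state of $p$ qudits on a lattice that was prepared by an unknown circuit of constant depth. The gates need not be unitary, only invertible with bounded condition number. We give a polynomial-time estimator that reaches trace distance $\epsilon$ from $O(p/\epsilon^2)$ copies, using non-adaptive single-qudit measurements. This number is optimal up to a constant factor, even against collective measurements. For unitary gates it improves the $\tilde O(p^4/\epsilon^4)$ bound of Landau and Liu. For non-unitary gates it covers injective tensor networks and states with long-range order, with no assumption of a spectral gap. The estimator adapts the interaction screening method for Ising models.

## 1 Introduction

A shallow circuit builds a many-body state from a product state by a bounded number of layers of local gates. With unitary gates, such circuits model near-term devices and define the trivial phase of matter. With invertible gates they describe much more: finitely many steps of imaginary-time evolution, short-range Jastrow wave functions, and injective projected entangled pair states (PEPS). These states can be critical [1]. Reconstructing them from copies is a basic task of quantum learning theory [2].

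Efficient many-body tomography began in one dimension, with matrix product states [3]. In higher dimensions, statistical and computational guarantees have developed separately. Local marginals are known to determine the output of a shallow unitary circuit [4], and $\tilde O(p/\epsilon^2)$ copies suffice to learn it if running time is ignored [5]. Copy bounds are also available for PEPS [6].

The computational obstacle is that circuits fitted to neighboring regions need not agree. Huang et al. [7] overcame it in two dimensions. Landau and Liu [8], and independently Kim, Kim and Ranard [9], did so in every dimension. Later work treats locally reversible channels [10], random circuits [11], and tensor networks with small graph-width parameters [12].

The best polynomial-time guarantee we know for worst-case circuits in general dimension is that of [8], and it leaves two gaps. First, it uses $\tilde O(p^4/\epsilon^4)$ copies, far above the statistical limit. Second, its error analysis needs unitarity. A shallow invertible circuit can have condition number exponential in $p$, and evaluating local observables of its output can be postBQP-hard. Harley, Witteveen and Malz [13] proved this for PEPS of small constant injectivity, and suggested that such states may also be hard to learn.

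We close both gaps. The starting point is the interaction screening method of Vuffray, Misra, Lokhov and Chertkov [14]. They multiply an Ising measure by the inverse of a candidate local factor. At the true parameters one spin decouples exactly, at any temperature, and the partition function never appears. We apply a candidate local inverse to a quantum state and use the decoupling in two ways. It makes the remaining error *linearly* visible in local correlations. It also makes the statistical noise in one region centered conditionally on all data outside that region. Local errors therefore add in quadrature, even in the presence of long-range order.

Several ingredients are borrowed. Local inversions, and their assembly along a covering of the lattice, come from [7, 8]. Inverting tensors to obtain local annihilators is the parent-Hamiltonian construction [15]. Marginals are estimated by classical shadows [16], and our correction is a one-step estimator in the sense of Le Cam [17]. What is new is the objective, the form of the correction, and the error analysis.

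Section 2 defines the estimator and states the results. Section 3 proves them. Section 4 gives examples, and Section 5 lists what remains open.

## 2 Main Results

Let $V\subset\mathbb Z^k$ be a set of $p$ sites, each carrying $\mathbb C^q$ with $q\ge2$. Distances are in the sup norm, and $S^{+r}$ is the set of sites of $V$ within distance $r$ of $S$. We write $\|\cdot\|$ for the vector and operator norms, $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_F$ for the Frobenius norm.

A *$(t,\kappa)$-circuit* is a product of $t\ge1$ layers of gates with disjoint supports. Each gate $g$ acts on a set of diameter at most one and satisfies $\|g\|,\|g^{-1}\|\le\kappa$. The case $\kappa=1$ is exactly the unitary case. The unknown state is

$$\psi=\frac{A|0\rangle}{\|A|0\rangle\|},\qquad A\text{ a }(t,\kappa)\text{-circuit}. \tag{1}$$

Neither the gates nor their layout is known. The numbers $k,q,t,\kappa$ are known and fixed. The symbols $C$, $c$ and $O(\cdot)$ denote positive constants and bounds that depend only on them. Running time counts arithmetic operations.

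### 2.1 Learning of Shallow-Circuit States

The learner outputs a circuit $W$ that acts on $V$ and on $O(1)$ ancillas placed at each site. We require $W$ to be *bounded*. This means that it has $O(1)$ layers, that its gates have diameter $O(1)$, and that the gates and their inverses have norm $O(1)$.

Let $\sigma(W)$ be the reduced state on $V$ of the normalized vector $W|0\rangle$. For $0<\epsilon\le1/10$, the goal is

$$\mathbb P\Big[\tfrac12\big\|\sigma(W)-|\psi\rangle\langle\psi|\big\|_1\le\epsilon\Big]\ge0.99. \tag{2}$$

Whatever its measurements, running time and output format, a learner with this accuracy needs at least

$$p/(200\,\epsilon^2) \tag{3}$$

copies. This holds already for product states. We include the standard argument in Section 3.3.

Our learner applies one fixed informationally complete measurement $\{\Lambda_y\}$ to every site of every copy. For qubits, a random Pauli measurement will do. Fix matrices $D_y$ with $\sum_y\operatorname{tr}(\Lambda_y\rho)D_y=\rho$ for all $\rho$. From $n$ copies with outcomes $y_v^{(i)}$, the marginal $\rho_T$ of $\psi$ on a set $T$ has the unbiased estimate

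$$\hat\rho_T=\frac1n\sum_{i=1}^n\bigotimes_{v\in T}D_{y_v^{(i)}}.$$

For $|T|=O(1)$ the summands are bounded, so $\mathbb E\|\hat\rho_T-\rho_T\|_1^2\le C/n$. We use two independent batches of $n$ copies, and call their estimates $\hat\rho$ and $\hat\rho'$.

### 2.2 Gate Screening Estimator

**Regions.** Put $\ell=k+1$, $r=2\ell t$ and $w=2(r+t)+1$. For $j=0,\dots,k$, call the integers congruent to $jw$ modulo $\ell w$ the walls of family $j$. Delete every point of $\mathbb Z^k$ that has a coordinate within distance $t$ of such a wall. What remains is a union of cubes. Their nonempty intersections with $V$ are the *regions* of family $j$. They have two properties.

- **(R1)** Within a family, the sets $R^{+t}$ are disjoint.
- **(R2)** Every ball $\{v\}^{+r}$ lies in some region.

The walls separate the sets in (R1). For (R2), each of the $k$ coordinates of $v$ is within $r+t$ of the walls of at most one family, so one of the $k+1$ families is far from all of them.

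For each region set $R'=R^{+4t}$ and $T_R=R^{+7t}$. For a set $X$ write $P_X=|0\rangle\langle0|_X$ and $Q_X=1-P_X$.

**Step 1: screening.** For $X\in\{R,R'\}$ define the *gate screening objective*

$$\mathcal S_X(U)=\|Q_X\,U\,\hat\rho_{T_R}\|_F. \tag{4}$$

Let $U_X$ minimize it, up to an additive error $n^{-1/2}$, over $(t,\kappa)$-circuits supported on $X^{+t}$.

The objective collects all correlations between the residual $Q_XU$ and nearby observables, as the gradient of the objective in [14] does. The more obvious choice is an estimate of the energy $\|Q_XU\psi\|^2$. But an error $n^{-1/2}$ in the energy controls the residual only to order $n^{-1/4}$.

**Step 2: correction.** For basis strings $x$ on $R'$ define

$$H_R=U_R^{-1}Q_RU_R,\qquad J_x=U_{R'}^{-1}|x\rangle\langle0|_{R'}U_{R'},\qquad K_x=U_{R'}^{-1}|0\rangle\langle x|_{R'}U_{R'}.$$

From the second batch compute

$$Z_R=\sum_x\operatorname{tr}\big(K_xH_R\,\hat\rho'_{T_R}\big)\,J_x. \tag{5}$$

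If $\kappa=1$, skip this step and set $Z_R=0$.

**Step 3: assembly.** For an invertible $U$ let

$$\Gamma_R[U]=U^{-1}\,\mathrm{SWAP}_R\,U,$$

where $\mathrm{SWAP}_R$ exchanges the sites of $R$ with fresh ancillas. Split each family into $O(1)$ classes in which the sets $T_R$ are disjoint. Order the regions by family, and within a family by class. A *sweep* applies, for each region in this order, the three gates

$$(1+Z_R)\,\Gamma_R[U_R]\,(1-Z_R). \tag{6}$$

The output $W$ consists of one sweep if $\kappa=1$. Otherwise it consists of two sweeps, each with its own ancillas.

**Theorem 1 (Square Residual of Gate Screening).** *For every region $R$, every $X\in\{R,R'\}$ and every $n\ge1$,*
$$\mathbb E\,\|Q_XU_X\psi\|^2\le C/n.$$

**Theorem 2 (Learning of Shallow-Circuit States).** *There is a constant $C_0=C_0(k,q,t,\kappa)$ with the following property. Let $n=\lceil C_0\,p/\epsilon^2\rceil$. For every state (1), with probability at least $0.99$, the output $W$ is a bounded circuit and $\sigma(W)$ is within trace distance $\epsilon$ of $\psi$. The running time is polynomial in $p/\epsilon$. If $\kappa=1$, then $W$ is unitary and has depth at most $(k+1)(2t+1)$.*

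By (3), the copy complexity is therefore $\Theta(p/\epsilon^2)$, and it is attained in polynomial time. Neither theorem needs decay of correlations or a lower bound on the nonzero eigenvalues of the marginals.

## 3 Analysis

Call an operator *local* if its support has diameter $O(1)$, and an *annihilator* if it acts on $V$ and maps $\psi$ to zero. "Near" means within distance $O(1)$.

We repeatedly use the light-cone bound. If $B$ is a bounded circuit and $O$ is local, then $BOB^{-1}$ is local, is near $O$, and has norm at most $C\|O\|$. Indeed, all but $O(1)$ gates cancel against their inverses. For a $(t,\kappa)$-circuit the support grows by at most $t$.

In particular, the operators $N_v=AQ_{\{v\}}A^{-1}$ are commuting local annihilators of norm $O(1)$. They satisfy

$$\Pi:=\prod_{v\in V}(1-N_v)=A|0\rangle\langle0|A^{-1}.$$

Thus $\Pi$ maps every vector of system and ancillas to a vector of the form $\psi\otimes\gamma$.

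We also need to compare circuits. Let $B=g_m\cdots g_1$ be bounded, with its gates listed layer by layer, so that $m=O(p)$. Let $B^\Delta$ have gates $g_i+\Delta_i$ on the same supports. Moving each perturbation to the output gives

$$B^\Delta=(1+F_m)\cdots(1+F_1)\,B,\qquad F_i=B_{>i}\,\Delta_ig_i^{-1}\,B_{>i}^{-1}, \tag{7}$$

where $B_{>i}=g_m\cdots g_{i+1}$. Each $F_i$ is linear in $\Delta_i$, and $\|F_i\|\le C\|\Delta_i\|$. Hence

$$\|B^\Delta|0\rangle-B|0\rangle\|\le\big(e^{C\sum_i\|\Delta_i\|}-1\big)\,\|B|0\rangle\|. \tag{8}$$

With errors of size $n^{-1/2}$, this bound alone would require $n$ of order $p^2$. The next two conditions reduce the order to $p$. They concern a fixed bounded circuit $B$, its output $\xi=B|0\rangle$, and random perturbations $\Delta_i$.

**Condition 1.** Each $\Delta_i$ is a function of the second-batch outcomes in a nonempty set $T_i$ of diameter $O(1)$ near $g_i$. Conditionally on the outcomes outside $T_i$, it has mean zero, and $\|\Delta_i\|^s$ has mean at most $(C_s/\sqrt n)^s$ for every integer $s\ge1$.

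**Condition 2.** For each site $v$ there is a local operator $E_v$ near $v$ with $N_v\xi=E_v\xi$, and $\sum_v\|E_v\|\le Cp/n$.

**Proposition 1.** *If Conditions 1 and 2 hold and $n/p$ exceeds a large enough constant, then*
$$\mathbb E\,\|B^\Delta|0\rangle-\Pi\xi\|^2\le C\,\frac pn\,\|\xi\|^2.$$

*Proof.* We compare both vectors with $\xi$.

*The vector $\Pi\xi$.* Expand $\Pi-1=\sum_{S\ne\emptyset}(-1)^{|S|}N_S$, where $N_S=\prod_{v\in S}N_v$. Fix $r_0=O(1)$ so that, for sites more than $r_0$ apart, the operators $N_u,E_u$ have supports disjoint from those of $N_v,E_v$.

In each $S$ choose a maximal subset $I$ with pairwise distances above $r_0$. By disjointness, $N_I\xi=\prod_{v\in I}E_v\,\xi$. By maximality, $S\subset I^{+r_0}$. Hence $\|N_{S\setminus I}\|\le C^{|I|}$, and at most $C^{|I|}$ sets $S$ lead to the same $I$. Since $N_S=N_{S\setminus I}N_I$,

$$\frac{\|\Pi\xi-\xi\|}{\|\xi\|}\le\sum_{I\neq\emptyset}\prod_{v\in I}C\|E_v\|\le e^{Cp/n}-1. \tag{9}$$

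*The vector $B^\Delta|0\rangle$.* Write $F_S$ for the ordered product of the $F_i$ with $i\in S$. By (7),

$$\|B^\Delta|0\rangle-\xi\|^2=\sum_{S,S'\ne\emptyset}\langle F_S\xi,F_{S'}\xi\rangle.$$

Regard $(S,S')$ as a subset $\Omega$ of two disjoint copies of $\{1,\dots,m\}$. Join two of these $2m$ indices when their sets $T_i$ intersect. The resulting graph has degree at most some constant $D\ge2$.

Suppose that $\Omega$ has an isolated element $i$. The corresponding term is linear or antilinear in $\Delta_i$, and its other factors depend only on outcomes outside $T_i$. By Condition 1, it has mean zero.

For any other $\Omega$, color the graph properly with $D+1$ colors. Within one color the sets $T_i$ are disjoint, so the conditional moment bound can be applied to one factor at a time. Hölder's inequality across colors gives

$$\mathbb E\prod_{i\in\Omega}\|F_i\|\le\prod_{\text{colors }b}\Big(\mathbb E\prod_{i\in\Omega\text{ of color }b}\|F_i\|^{D+1}\Big)^{1/(D+1)}\le a^{|\Omega|},\qquad a=\frac C{\sqrt n}.$$

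Such an $\Omega$ is a disjoint union of connected sets of size at least two. The graph has at most $2mD^{2j}$ connected sets of size $j$. Therefore

$$\frac{\mathbb E\|B^\Delta|0\rangle-\xi\|^2}{\|\xi\|^2}\le\exp\Big(2m\sum_{j\ge2}(D^2a)^j\Big)-1\le e^{Cp/n}-1.$$

Together with (9), this proves the claim. ∎

### 3.1 Residual Concentration

The first lemma plays the role of restricted strong convexity in [14]. It shows that local correlations control a residual linearly.

**Lemma 1.** *Let $O$ be a local operator supported on $S\subset V$, and let $T\supset S^{+2t}$.*

*(a) There is an operator $O^\circ$ supported on $S^{+2t}$ such that*
$$O^\circ\psi=O\psi,\qquad\|O\psi\|\le\|O^\circ\|\le C\|O\rho_T\|_1\le C\|O\psi\|.$$

*(b) If $O\psi=0$, then $O=\sum_{v\in S^{+t}}M_vN_v$, with $M_v$ local, near $S$, and of norm at most $C\|O\|$.*

*Proof.* The operator $Y=A^{-1}OA$ is supported on $X=S^{+t}$. Let $Y_{x0}$ be its matrix entries on $X$, and define

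$$J_x^*=A|x\rangle\langle0|_XA^{-1},\qquad K_x^*=A|0\rangle\langle x|_XA^{-1}.$$

These operators are supported on $S^{+2t}$ and have norm $O(1)$. From (1),

$$O\psi=\sum_xY_{x0}J^*_x\psi,\qquad K_x^*O\psi=Y_{x0}\,\psi.$$

The second identity gives $Y_{x0}=\operatorname{tr}(K_x^*O\rho_T)$. So $O^\circ=\sum_xY_{x0}J_x^*$ satisfies $O^\circ\psi=O\psi$ and $\|O^\circ\|\le C\|O\rho_T\|_1$. By duality, $\|O\rho_T\|_1$ is the supremum of $|\langle\psi,KO\psi\rangle|$ over contractions $K$ on $T$, which is at most $\|O\psi\|$. This proves (a).

If $O\psi=0$, then $Y=YQ_X$. Order the sites of $X$ and write $Q_X=\sum_{v\in X}\big(\prod_{u<v}P_{\{u\}}\big)Q_{\{v\}}$. Conjugating by $A$ gives (b). ∎

Define the local statistical errors

$$\delta_R=\|\hat\rho_{T_R}-\rho_{T_R}\|_1+n^{-1/2},\qquad\delta_R'=\|\hat\rho'_{T_R}-\rho_{T_R}\|_1.$$

Both have second moment at most $C/n$.

**Lemma 2.** *For $X\in\{R,R'\}$ we have $\|Q_XU_X\psi\|\le C\delta_R$.*

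*Proof.* Let $A_X$ consist of the gates of $A$ in the forward light cone of $X$. All other gates can be moved before them, and none of those touches $X$. Thus $A_X^{-1}$ is a $(t,\kappa)$-circuit on $X^{+t}$ with $Q_XA_X^{-1}\psi=0$.

It follows that $Q_XA_X^{-1}\rho_{T_R}=0$, so $\mathcal S_X(A_X^{-1})\le C\delta_R$. By near-minimality, $\mathcal S_X(U_X)\le C\delta_R$, and hence $\|Q_XU_X\rho_{T_R}\|_1\le C\delta_R$. Since $T_R\supset X^{+3t}$, Lemma 1(a) applies to $O=Q_XU_X$. ∎

The next lemma is the counterpart of the mean-zero identity for the screening gradient [14, Lemma 1].

**Lemma 3.** *Let $O$ be an annihilator supported on $T$, with $|T|=O(1)$, chosen independently of the second batch. Conditionally on the second-batch outcomes outside $T$, the variable $\operatorname{tr}(O\hat\rho'_T)$ has mean zero and $s$-th absolute moment at most $(C_s\|O\|/\sqrt n)^s$.*

*Proof.* Consider one copy. Let $z$ be a string of outcomes outside $T$, with measurement operator $\Lambda_z$. Then

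$$\mathbb E\Big[\operatorname{tr}\Big(O\bigotimes_{v\in T}D_{y_v}\Big)\mathbf 1\{y_{V\setminus T}=z\}\Big]=\langle\psi,\Lambda_zO\psi\rangle=0.$$

The copies remain independent under the conditioning. So $\operatorname{tr}(O\hat\rho'_T)$ is an average of $n$ independent centered variables bounded by $C\|O\|$. Hoeffding's inequality for its real and imaginary parts gives the moment bounds. ∎

We can now show that (5) equals an exact correction plus centered noise, up to second order.

**Lemma 4.** *Fix the first batch, and let $Z_R$ be given by (5). There are a deterministic operator $Z_R^*$ and a random operator $L_R$, both supported on $T_R$, such that:*

*(a) $Z_R^*\psi=H_R\psi$ and $\|Z_R^*\|\le C\delta_R$;*

*(b) $L_R$ satisfies the requirements of Condition 1 with the set $T_R$, and $\|L_R\|\le C\delta_R'$;*

*(c) $\|Z_R-Z_R^*-L_R\|\le C(\delta_R^2+\delta_R'^2)$.*

*Proof.* Drop the subscript $R$. Lemma 2 gives $\|H\psi\|\le C\delta$. Lemma 1(a) then gives an operator $H^\circ$ on $R^{+3t}$ with $H^\circ\psi=H\psi$ and $\|H^\circ\|\le C\delta$. The mean of $Z$ is

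$$\bar Z=\sum_x\langle\psi,K_xH^\circ\psi\rangle J_x.$$

It is supported on $R^{+5t}$ and has norm at most $C\delta$. We claim that

$$\|(H-\bar Z)\psi\|\le C\delta^2. \tag{10}$$

Put $\phi=U_{R'}^{-1}P_{R'}U_{R'}\psi$. By Lemma 2, $\|\phi-\psi\|\le C\delta$. The operator $Y=U_{R'}H^\circ U_{R'}^{-1}$ is supported on $R'$ and has norm at most $C\delta$. Direct multiplication gives

$$K_xH^\circ\phi=Y_{x0}\,\phi,\qquad\sum_xY_{x0}J_x\psi=H^\circ\phi.$$

The first identity yields

$$|\langle\psi,K_xH^\circ\psi\rangle-Y_{x0}|=|\langle\psi,(K_xH^\circ-Y_{x0})(\psi-\phi)\rangle|\le C\delta^2.$$

The second then yields $\|\bar Z\psi-H^\circ\phi\|\le C\delta^2$. Since $\|H^\circ(\phi-\psi)\|\le C\delta^2$, claim (10) follows.

Define

$$Z^*=\bar Z+(H-\bar Z)^\circ,\qquad L=\sum_x\operatorname{tr}\big(K_x(H-H^\circ)\hat\rho'_T\big)J_x.$$

By Lemma 1(a), $Z^*$ is supported on $T$ and $Z^*\psi=H\psi$. Moreover $\|Z^*-\bar Z\|\le C\|(H-\bar Z)\psi\|\le C\min(\delta,\delta^2)$. This proves (a).

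Each $K_x(H-H^\circ)$ is an annihilator of norm $O(1)$, so Lemma 3 applies to the coefficients of $L$. These coefficients vanish when $\hat\rho'_T$ is replaced by $\rho_T$, so $\|L\|\le C\delta'$. This proves (b).

Finally,

$$Z-\bar Z-L=\sum_x\operatorname{tr}\big(K_xH^\circ(\hat\rho'_T-\rho_T)\big)J_x$$

has norm at most $C\delta\delta'$, which proves (c). ∎

### 3.2 Contraction of Annihilators

In this subsection the first batch is fixed, and every $\delta_R$ is below a small constant $c$, so that $\|Z^*_R\|\le1/4$. Put $U_R^*=U_R(1-Z_R^*)$. By Lemma 4(a), this operator screens $R$ exactly:

$$U_R^*\psi=U_R(1-H_R)\psi=P_RU_R\psi. \tag{11}$$

Let $\mathcal W^*$ be the sweep with gates

$$\Gamma_R[U_R^*]=(1-Z_R^*)^{-1}\,\Gamma_R[U_R]\,(1-Z_R^*), \tag{12}$$

and let $\mathcal W$ be the uncorrected sweep, with gates $\Gamma_R[U_R]$. Both are bounded circuits.

We first move an operator backwards through one gate. For a basis string $x$ on $R$, define

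$$\Phi_{R,x}[U](O)=U^{-1}\big(\langle x|_R\,UOU^{-1}|0\rangle_R\otimes1_R\big)U.$$

Below, $\varphi$ is an arbitrary vector of the system and any previously used ancillas, and $\varphi\otimes0$ appends fresh ancillas.

**Lemma 5.** *For all operators $O$ and invertible $U$ on $V$,*
$$O\,\Gamma_R[U](\varphi\otimes0)=\sum_x\big(U^{-1}|x\rangle\langle0|_RU\big)\,\Gamma_R[U]\big(\Phi_{R,x}[U](O)\varphi\otimes0\big).$$
*If $Q_RU\psi=0$ and $O$ is an annihilator, then every $\Phi_{R,x}[U](O)$ is an annihilator.*

*Proof.* Write $UOU^{-1}=\sum_{x,y}|x\rangle\langle y|_R\otimes Y_{xy}$. We have

$$\Gamma_R[U](\varphi\otimes0)=\sum_zU^{-1}|0\rangle\langle z|_RU\varphi\otimes|z\rangle.$$

Both sides of the claimed identity therefore equal $\sum_{x,z}U^{-1}(|x\rangle\langle z|_R\otimes Y_{x0})U\varphi\otimes|z\rangle$.

If $U\psi=|0\rangle_R\otimes\eta$ and $O\psi=0$, then $Y_{x0}\eta=0$ for every $x$. This is the second assertion. ∎

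A whole sweep shrinks annihilators by a factor equal to the local statistical error. The geometric part of the proof is the backward light-cone argument of [8].

**Lemma 6.** *Let $O$ be a local annihilator, and let $\delta$ be the largest $\delta_R$ among regions within a large enough constant distance of its support.*

*(a) There are $O(1)$ local operators $M_j$ and local annihilators $O_j$, all near $O$, with $\|M_j\|\le C$ and $\|O_j\|\le C\delta\|O\|$, such that for every $\varphi$,*
$$O\,\mathcal W^*(\varphi\otimes0)=\sum_jM_j\,\mathcal W^*(O_j\varphi\otimes0).$$

*(b) For every $\varphi$, $\ \|O\,\mathcal W(\varphi\otimes0)\|\le C\delta\|O\|\,\|\mathcal W(\varphi\otimes0)\|$.*

*Proof.* By Lemma 1(b), it suffices to treat $O=N_v$.

Start from the set $\{v\}^{+t}$ and scan the regions in reverse order. Whenever $T_R$ meets the current set, select $R$ and add $T_R$ to the set. The sets $T_R$ are disjoint within each of the $O(1)$ classes. So only $O(1)$ regions $R_1,\dots,R_h$ are selected, and all are near $v$.

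Move $N_v$ backwards through $\mathcal W^*$. At an unselected gate, the current operator commutes with the gate. At a selected gate, apply Lemma 5 and move the resulting prefactor to the output by the light-cone bound. This gives the identity in (a), with terms indexed by $\mathbf x=(x_1,\dots,x_h)$ and with

$$O^*_{\mathbf x}=\Phi_{R_h,x_h}[U^*_{R_h}]\circ\cdots\circ\Phi_{R_1,x_1}[U^*_{R_1}](N_v)$$

in the role of $O_j$. These operators are local. They are annihilators by (11) and Lemma 5. It remains to bound their norms.

Define $O_{\mathbf x}$ by the same formula with $U_R$ in place of $U_R^*$. These two operators differ by $O(\delta)$, and so do their inverses. Hence $\|O^*_{\mathbf x}-O_{\mathbf x}\|\le C\delta$.

We claim that $O_{\mathbf x}$ is a multiple of the identity. For an unselected region, $\Phi_{R,0}[U_R]$ leaves the current operator unchanged, so we may insert these maps into the composition. By (R1), the maps of one family act on disjoint tensor factors. Together they do three things:

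1. conjugate by the product of the $U_R$ of that family, which is a $(t,\kappa)$-circuit;
2. take a matrix entry on the union of its regions;
3. conjugate back.

So one family enlarges the support by at most $2t$. By (R2), some region contains $\{v\}^{+r}$. When its family is reached and the first conjugation is done, the support has radius at most $t+2t(\ell-1)+t=r$. Taking the matrix entry then leaves a scalar, and all later maps send scalars to scalars. This proves the claim.

Write $O_{\mathbf x}=\lambda_{\mathbf x}1$. Because $O^*_{\mathbf x}\psi=0$,

$$|\lambda_{\mathbf x}|=\|(O_{\mathbf x}-O^*_{\mathbf x})\psi\|\le C\delta.$$

Thus $\|O^*_{\mathbf x}\|\le C\delta$, proving (a).

The same expansion for $\mathcal W$ reads $N_v\mathcal W(\varphi\otimes0)=\sum_{\mathbf x}\lambda_{\mathbf x}M'_{\mathbf x}\mathcal W(\varphi\otimes0)$, with $\|M'_{\mathbf x}\|\le C$. This proves (b). ∎

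### 3.3 Proof of the Main Theorems

*Proof of Theorem 1.* Combine Lemma 2 with $\mathbb E\delta_R^2\le C/n$. ∎

*Proof of Theorem 2.* There are at most $\ell p$ regions. By Markov's inequality, each of the events

$$\sum_R\delta_R^2\le Cp/n,\qquad\sum_R\delta_R'^2\le Cp/n \tag{13}$$

fails with probability at most $1/300$. No constant $C$ below depends on $C_0$. For large $C_0$, these events force all $\delta_R$ and $\delta'_R$ below any prescribed constant.

Fix a first batch satisfying the first event. Let $\delta_v$ be the largest $\delta_R$ within a large enough constant distance of $v$. Then $\sum_v\delta_v^2\le Cp/n$.

We use the following consequence of the Fuchs–van de Graaf inequality. If a nonzero vector $\zeta$ satisfies $\|\zeta-\psi\otimes\gamma\|\le\eta\|\zeta\|$ for some $\gamma$, then its normalized reduced state has overlap at least $1-\eta^2$ with $\psi$. That state is therefore within trace distance $\eta$ of $\psi$.

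*Unitary gates.* Here $W=\mathcal W$, and $\zeta=W|0\rangle$ is a unit vector. The $N_v$ are commuting orthogonal projectors, so $1-\Pi\preceq\sum_vN_v$. By Lemma 6(b),

$$\|\zeta-\Pi\zeta\|^2\le\sum_v\|N_v\zeta\|^2\le C\sum_v\delta_v^2\le Cp/n\le\epsilon^2.$$

By (R1), each family can be run in parallel in depth $2t+1$.

*Invertible gates.* Let $B$ consist of two sweeps $\mathcal W^*$, and put $\xi=B|0\rangle$. Apply Lemma 6(a) to move $N_v$ backwards through the later sweep. Apply it again to move each resulting annihilator through the earlier sweep. This expresses $N_v\xi$ as a sum of $O(1)$ terms. In each term, the circuit $B$ has local operators of norm $O(1)$ inserted after each sweep, and one of norm at most $C\delta_v^2$ inserted at the input.

Moving all insertions to the output gives $N_v\xi=E_v\xi$, with $E_v$ local near $v$ and $\|E_v\|\le C\delta_v^2$. So Condition 2 holds.

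Regard each factor (12) as three gates, and obtain $B^\Delta$ by replacing it with

$$\big((1-Z_R^*)^{-1}+L_R\big)\,\Gamma_R[U_R]\,\big(1-Z_R^*-L_R\big). \tag{14}$$

Condition 1 holds by Lemma 4(b). By Proposition 1 and Markov's inequality, except with probability $1/300$,

$$\|B^\Delta|0\rangle-\Pi\xi\|\le C\sqrt{p/n}\;\|\xi\|. \tag{15}$$

On the second event of (13), both $B^\Delta$ and $W$ are bounded circuits. By Lemma 4, corresponding gates in (6) and (14) differ by at most $C(\delta_R^2+\delta_R'^2)$. Applying (8) with $B^\Delta$ as the unperturbed circuit gives

$$\|W|0\rangle-B^\Delta|0\rangle\|\le C\,\frac pn\,\|B^\Delta|0\rangle\|. \tag{16}$$

For large $C_0$, inequalities (9), (15) and (16) show that the norms of $B^\Delta|0\rangle$ and $W|0\rangle$ are within a factor two of $\|\xi\|$. They then give

$$\|W|0\rangle-\Pi\xi\|\le C\sqrt{p/n}\;\|W|0\rangle\|\le\epsilon\,\|W|0\rangle\|.$$

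Since $\Pi\xi$ has the form $\psi\otimes\gamma$, the accuracy claim follows. The total failure probability is at most $0.01$.

*Running time.* Forming the marginals takes $O(pn)$ operations. Each problem (4) has $O(1)$ possible layouts and $O(1)$ bounded real parameters, and its objective is $O(1)$-Lipschitz. Parametrize each gate by its singular value decomposition. A net of $n^{O(1)}$ admissible circuits then contains a minimizer to accuracy $n^{-1/2}$. Steps 2 and 3 take $O(p)$ further operations. ∎

*Proof of the lower bound (3).* We use Assouad's method [17]. For uniform $s\in\{\pm1\}^V$ let

$$\psi_s=\bigotimes_v\big(\cos\theta\,|0\rangle+s_v\sin\theta\,|1\rangle\big),\qquad\sin^22\theta=a:=50\epsilon^2/p.$$

Two such states at Hamming distance $h$ have squared trace distance $1-(1-a)^h$.

Decode the learner's output to the nearest $\psi_{\hat s}$. On success, the Hamming distance $h$ between $s$ and $\hat s$ satisfies $1-e^{-ah}\le4\epsilon^2$. Hence $ah\le5\epsilon^2$ and $h\le p/10$. So $\mathbb Eh\le0.11p$.

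On $n$ copies, flipping one sign changes the state by at most $\sqrt{na}$ in trace distance. If $na\le1/4$, every sign is decoded wrongly with probability at least $1/4$, and $\mathbb Eh\ge p/4$. This is a contradiction, so $n>1/(4a)=p/(200\epsilon^2)$. ∎

## 4 Examples

**Unitary circuits.** Theorem 2 replaces the $\tilde O(p^4/\epsilon^4)$ copies of [8, Theorem 4] by the optimal $O(p/\epsilon^2)$, and its output can be run on a quantum computer. The circuit of [8] is slightly shallower and uses fewer ancillas.

**Injective PEPS.** Place a maximally entangled pair on each nearest-neighbor edge. At each site apply an injective map from the bond spaces to $\mathbb C^q$, with singular values in $[\alpha,1]$. Identify the bond spaces of a site with a subspace of $\mathbb C^q$. The pairs are then prepared by $2k$ unitary layers, and each site map extends to an invertible map with singular values in $[\alpha,1]$. After rescaling, the state has the form (1) with $t=2k+1$ and $\kappa=\alpha^{-1/2}$.

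Thus, at every constant injectivity, these states are learnable in polynomial time from $O(p/\epsilon^2)$ copies. This includes the regime in which contraction is postBQP-hard. The hard regime for learning suggested in [13] therefore does not occur at constant injectivity, provided the learned network may have a larger constant bond dimension and ancilla legs.

**Coherent Ising states.** Let $\mu$ be a nearest-neighbor Ising measure with couplings $|\theta_{uv}|\le\beta$. The state $\sum_s\sqrt{\mu(s)}\,|s\rangle$ is prepared by Hadamard gates followed by the diagonal gates $e^{\theta_{uv}s_us_v/2}$. So $t=2k+1$ and $\kappa=e^{\beta/2}$. Theorem 2 applies at every fixed temperature, including critical and ordered ones. It still applies when an unknown shallow circuit hides the classical basis.

## 5 Conclusions and Path Forward

States prepared by shallow invertible circuits on a lattice can be learned in polynomial time from the optimal number $\Theta(p/\epsilon^2)$ of copies, using single-site measurements. Exact local screening does the work usually done by a spectral gap or by decay of correlations.

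Three questions remain. We have not optimized the dependence on the depth and on $\kappa$, and the constants are large. The output uses ancillas, and we do not know how to remove them in general. Finally, the proof uses the lattice only through the bounded size of balls and a cover by bounded-diameter regions satisfying (R1) and (R2). Whether the result holds on bounded-degree graphs without such a cover is a question from [8] that we leave open.
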